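# Collusion-Resilient Decentralized Secure Aggregation of Multiple Weighted Sums with Groupwise Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies decentralized secure aggregation (DSA) with groupwise keys when the users need several weighted sums of the same inputs. Each of $K$ users broadcasts one message, and every $G$ users share an independent key. Every user must recover $M$ weighted sums and learn nothing else, even together with $T$ other users. Let $N=K-T-1$ and $M<N$. The optimal rate region was known for a single sum.

For every MDS weight matrix and $2\le G\le N$, we achieve the communication rate $1+\delta/N$ and the groupwise key rate $(N-M+\delta)/\binom NG$, where $\delta=\max\{0,(M-G+1)/(G-1)\}$. Other group sizes are infeasible. These rates are optimal among all schemes if $G=2$, $G>M$, or $M=N-1$, which includes the known result as the case $M=1$. They are always within a factor of $1.3$ of optimal. For Vandermonde weights, they are optimal among linear schemes for all parameters. For any weight matrix without a zero column, we also determine which key rates permit communication rate one. The exact region for $3\le G\le M\le N-2$ remains open in general. We settle one family of instances in this range, and there linear schemes are strictly suboptimal.

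## I. Introduction

Secure aggregation lets the participants in federated learning add their model updates without exposing any single update [1]. Zhao and Sun [2] found its information-theoretic limits when a server computes the sum, both for keys supplied by a dealer and for *groupwise* keys, where every $G$ users share an independent secret. In decentralized secure aggregation (DSA) [3] there is no server. The users broadcast to one another, and each user is both a receiver and a possible adversary.

Li *et al.* [4] characterized DSA with groupwise keys. With $K$ users and at most $T$ colluders, the problem is feasible exactly when $2\le G<K-T$. The optimal communication rate is then $1$, and the optimal groupwise key rate is $(K-T-2)/\binom{K-T-1}{G}$. Related results include an explicit construction from pairwise keys [5], and groupwise keys in hierarchical networks [6], in gradient coding [7], and under dropouts [8]. All of these compute a single sum.

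A learning system may need several differently weighted sums of the same updates, for example to maintain several models. Yuan and Sun [9] and Hu and Ulukus [10] studied such vector linear demands with keys supplied by a dealer. In that setting each user still sends one symbol per input symbol. The closing discussion of [9] suggests combining the problem with uncoded keys. To our knowledge, the resulting rates have not been determined.

We study this combination for DSA with $M$ weighted sums. Running the scheme of [4] once per sum multiplies both rates by $M$. We show that for MDS weights the communication rate can be kept below $2$, with no more key than a single sum requires. We also show that communication rate one is impossible for these weights when $G\le M$. A group that small cannot form a mask that cancels in all $M$ sums, so some correction must be broadcast.

### A. Summary of Contributions

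Let $N=K-T-1$, $M<N$, and $2\le G\le N$.

- For MDS weights, we give a scheme in which the corrections of many groups align in a small space. It attains the optimal rate region if $G=2$, $G>M$, or $M=N-1$, and is within a factor of $1.3$ otherwise.
- We prove two optimality results that cover all parameters. For Vandermonde weights, the scheme is optimal among linear schemes. Over fields of size at least $K$, its communication rate is the exact worst case, for unrestricted schemes, over the weight matrices that have no zero column and in which every $N$ columns have rank $M$.
- For every weight matrix without a zero column, we characterize the key rates that permit communication rate one.
- For $N=6$, $M=G=3$, and suitable Vandermonde weights over large cubic extension fields, we find the optimal region. It is strictly larger than the linear one.

Several of our tools have precedents. Masks built from shared keys and codewords of small support go back to [11], [12]. Combining the users' contributions through a Vandermonde matrix follows [13]; see also [5]. Generic key precoding with a symmetrized witness follows [2], [4]. The exterior algebra in our scheme is related to Kalai's hyperconnectivity [14] and to the storage codes of [15]. The entropic converse adapts the lamination bounds of Chan *et al.* [16] for secret key agreement. The linear converse combines the substitution method [17] with a determinant argument of the kind used in [18]. The use of a subfield is suggested by [19].

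*Paper Organization.* Section II gives the model and Section III states the results. Section IV contains the schemes and Section V the lower bounds, each beginning with an example. Section VI concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\binom{\mathcal A}{n}$ for the family of $n$-subsets of $\mathcal A$. Entropies are in $q$-ary units, and $\binom ab=0$ if $b>a$ or $b<0$. The $g$th exterior power of a vector space $V$ is $\bigwedge^gV$.

## II. Problem Statement

There are $K$ users, connected by error-free broadcast channels. User $k$ has an input $W_k$, uniform on $\mathbb F_q^L$. Each group $\mathcal G\in\binom{[K]}G$ has a key $S_{\mathcal G}$, uniform on $\mathbb F_q^{L_S}$. All inputs and keys are mutually independent. User $k$ holds $Z_k=(S_{\mathcal G})_{\mathcal G\ni k}$ and broadcasts a message $X_k\in\mathbb F_q^{L_X}$, which is a function of $(W_k,Z_k)$.

The demand is a public matrix $\mathbf F=[f_1,\dots,f_K]\in\mathbb F_q^{M\times K}$. The $M$ desired sums are $\mathbf FW=\sum_kf_k\otimes W_k$, and we require

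$$\text{[Recovery]}\qquad H\big(\mathbf FW\mid (X_i)_{i\ne k},W_k,Z_k\big)=0,\qquad k\in[K].\tag{1}$$

**Security model.** A user and its colluders form a coalition $\mathcal U\subseteq[K]$ with $1\le|\mathcal U|\le T+1$. For every coalition we require

$$\text{[Security]}\qquad I\big(X_{[K]};W_{[K]}\mid \mathbf FW,W_{\mathcal U},Z_{\mathcal U}\big)=0.\tag{2}$$

Throughout, $N=K-T-1$ is the number of users outside a largest coalition. We assume that $1\le M\le N-1$ and that $\mathbf F$ has no zero column. For $\mathbf F=[1,\dots,1]$ this is exactly the model of [4], including its condition $T\le K-3$.

**Performance metrics.** The communication rate is $R_X=L_X/L$ and the groupwise key rate is $R_S=L_S/L$. A pair is achievable if some scheme satisfying (1) and (2) has rates no larger. The closure of the set of achievable pairs is $\mathcal R^*$. A scheme is *linear* if its encoders are $\mathbb F_q$-linear, and the corresponding region is $\mathcal R^*_{\rm lin}$.

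We use three classes of weights, each contained in the next:

- $\mathbf F$ is *Vandermonde* if $f_k=\beta_k(1,a_k,\dots,a_k^{M-1})^{\mathsf T}$ with distinct $a_k$ and nonzero $\beta_k$.
- $\mathbf F$ is *MDS* if every $M$ columns are linearly independent.
- $\mathbf F$ is *spanning* if every $N$ columns have rank $M$.

For $\mathcal A\subseteq[K]$, let $C_{\mathcal A}$ be the space of vectors $c$ supported on $\mathcal A$ with $\mathbf Fc=0$.

*Remark 1 (Extension fields).* A block of symbols of $\mathbb F_q$ may be read as one symbol of an extension field $\mathbb F$. This changes neither the demand nor the rates, and $\mathbb F$-linear schemes are $\mathbb F_q$-linear. We may therefore design schemes over a sufficiently large extension. In particular, any finite list of nonzero polynomials can be made nonzero at a common point.

## III. Main Result

For $2\le G\le N$ and $\delta\ge0$, define

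$$\mathcal R(\delta)=\left\{(R_X,R_S):\ R_X\ge1+\frac{\delta}{N},\quad R_S\ge\frac{N-M+\delta}{\binom NG}\right\},$$

$$\overline\delta=\max\left\{0,\frac{M-G+1}{G-1}\right\},\qquad \underline\delta=\frac{(N-M)\binom{M-1}{G-1}}{\binom{N-1}{G-1}-\binom{M-1}{G-1}}.$$

**Theorem 1.** *Let $\mathbf F$ be MDS. If $G=1$ or $G>N$, then $\mathcal R^*=\emptyset$. Otherwise,*

$$\mathcal R(\overline\delta)\subseteq\mathcal R^*_{\rm lin}\subseteq\mathcal R^*\subseteq\mathcal R(\underline\delta).$$

*All four regions coincide if $G=2$, $G>M$, or $M=N-1$. In every feasible case, each coordinate of the corner point of $\mathcal R(\overline\delta)$ is at most $1.3$ times that of $\mathcal R(\underline\delta)$.*

**Theorem 2.** *Let $2\le G\le N$.*

*(a) If $\mathbf F$ is Vandermonde, then $\mathcal R^*_{\rm lin}=\mathcal R(\overline\delta)$.*

*(b) For every spanning $\mathbf F$, the communication rate $1+\overline\delta/N$ is achievable with a finite key rate. If $q\ge K$, there is a spanning $\mathbf F$ for which no scheme, linear or not, has a smaller communication rate at any key rate.*

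**Theorem 3.** *Let $2\le G\le N$, let $\mathbf F$ be any matrix without a zero column, and let $R_S\ge0$. Then $(1,R_S)\in\mathcal R^*$ if and only if, for all $\mathcal H\in\binom{[K]}N$ and all families $\mathfrak E\subseteq\binom{\mathcal H}G$,*

$$\left(\binom NG-|\mathfrak E|\right)R_S\ \ge\ \dim C_{\mathcal H}-\dim\sum_{\mathcal G\in\mathfrak E}C_{\mathcal G}.\tag{3}$$

**Proposition 1.** *Let $N=6$, $M=G=3$, and $q=Q^3$, where $Q$ is a prime power that is sufficiently large in terms of $K$. There is a Vandermonde $\mathbf F$ with $\mathcal R^*=\mathcal R(1/3)$ and $\mathcal R^*_{\rm lin}=\mathcal R(1/2)$.*

We point out four consequences.

*1) Relation to the single sum.* For $M=1$, both $\overline\delta$ and $\underline\delta$ vanish, and Theorem 1 becomes the main theorem of [4]. For $M=2$, Theorem 1 also gives the exact region for every $G$.

*2) Pairwise keys.* For MDS weights and $G=2$, the optimal rates are

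$$R_X^*=1+\frac{M-1}{N},\qquad R_S^*=\frac2N.$$

Each additional sum costs $1/N$ in communication and nothing in key. For $K=20$, $T=0$, and $M=10$, the optimal pair is $(28/19,\,2/19)$. Ten runs of the scheme of [4] give $(10,\,20/19)$.

*3) Impact of the group size.* In [4], the group size does not affect the communication rate of a feasible system. Here it does: for MDS weights, rate one is possible exactly when $G>M$. For general weights, Theorem 3 shows that rate one is possible exactly when every $C_{\mathcal H}$ is spanned by vectors with at most $G$ nonzero entries.

*4) The remaining range.* We do not determine $\mathcal R^*$ in general for $3\le G\le M\le N-2$. Proposition 1 shows that the outer bound can be tight in this range. It also shows that Theorem 2(a) fails without the linearity assumption.

## IV. Achievable Scheme

### A. Motivating Examples

**Example 1** ($K=4$, $T=0$, $M=G=2$). Let $f_k=(1,a_k)^{\mathsf T}$ with distinct $a_k$, and let $L=3$. Choose $v_1,\dots,v_4\in\mathbb F_q^3$ so that any three are independent. The key of users $u$ and $i$ consists of two symbols, $s_{u,i}$ and $s_{i,u}$.

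Each user $u$ acts as a *hub* for the direction $v_u$. It is associated with the masks and the correction

$$n_{u,i}=s_{u,i}\ \ (i\ne u),\qquad n_{u,u}=-\sum_{i\ne u}s_{u,i},\qquad y_u=\sum_{i\ne u}(a_i-a_u)s_{u,i}.$$

User $i$ broadcasts $X_i=(W_i+\sum_un_{u,i}v_u,\ y_i)$. Since $\sum_if_in_{u,i}=(0,y_u)^{\mathsf T}$, everyone can remove the masks from both sums. The rates are $(4/3,2/3)$.

Consider the view of user 4. Two inputs that it must not distinguish differ by $(c_ix)_{i\le3}$, where $c\in C_{\{1,2,3\}}$ and $x=\sum_{u\le3}x_uv_u$. Shift $s_{u,i}$ by $x_uc_i$ for all distinct $u,i\le3$. This changes $n_{u,i}$ by $x_uc_i$, also for $i=u$, and leaves every $y_u$ unchanged. A shift of keys unknown to user 4 thus imitates the change of inputs, which proves security. $\lozenge$

**Example 2** (alignment for $M=G=3$). Fix a hub $u$, and let $p_i\in\mathbb F_q^2$ represent $f_i$ modulo $f_u$. Each triple $\{u,i,j\}$ supplies a symbol $s_{ij}=-s_{ji}$. User $i\neq u$ masks two input symbols with $n_i=\sum_js_{ij}p_j$. Modulo $f_u$, the masks disturb the sums by

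$$\sum_ip_i\otimes n_i=\sum_{i<j}s_{ij}(p_i\otimes p_j-p_j\otimes p_i).$$

This is an alternating $2\times2$ matrix, so one symbol describes it, however many triples contribute. The hub broadcasts that symbol and cancels the component along $f_u$ with its own mask. One correction symbol serves two input symbols, which corresponds to $\overline\delta=1/2$. $\lozenge$

### B. Achievable Scheme for Arbitrary $K$, $T$, $G$ and $M$

We first state the shifting argument in general. Write $X(w,s)$ for the list of messages when the inputs are $w$ and the keys are $s$.

**Lemma 1.** *Suppose $X(w,s)$ is additive in $(w,s)$. Suppose also that for every $\mathcal H\in\binom{[K]}N$ and $d\in C_{\mathcal H}\otimes\mathbb F_q^L$, there is a key vector $\sigma$, zero on all groups not contained in $\mathcal H$, with $X(0,\sigma)=X(d,0)$. Then (2) holds.*

*Proof.* Fix a coalition $\mathcal U$ and let $\mathcal A=[K]\setminus\mathcal U$, so $|\mathcal A|\ge N$. The space $C_{\mathcal A}$ is spanned by its vectors of minimal support, and these have at most $M+1\le N$ nonzero entries. Hence $C_{\mathcal A}$ is the sum of the spaces $C_{\mathcal H}$ with $\mathcal H\in\binom{\mathcal A}N$.

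By additivity, each $d\in C_{\mathcal A}\otimes\mathbb F_q^L$ has a key vector $\sigma$, supported on groups inside $\mathcal A$, such that $X(w+d,S)=X(w,S+\sigma)$. The shift by $\sigma$ preserves both $Z_{\mathcal U}$ and the law of the keys $S$. So the law of $(X_{[K]},Z_{\mathcal U})$ given $W_{[K]}=w$ depends only on $(\mathbf Fw,w_{\mathcal U})$. This implies (2). ∎

Now let $\mathbf F$ be spanning and $2\le G\le N$. We work over a large extension $\mathbb F$ and set

$$g=\min\{G-1,M\},\qquad \ell=\binom{M-1}{g-1},\qquad h=\binom{M-1}{g},\qquad \nu=(N-M)\ell+h.$$

Note that $h/\ell=(M-g)/g=\overline\delta$.

*1) The component of one hub.* Fix a user $u$. Choose a linear map $\Pi:\mathbb F^M\to\mathbb F^{M-1}$ with kernel $\mathbb Ff_u$, and a linear functional $\lambda$ with $\lambda(f_u)=1$. Let $p_i=\Pi f_i$. Let $\psi:\mathbb F^{[K]\setminus\{u\}}\to\mathbb F^{M-1}$ send the unit vector $e_i$ to $p_i$.

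The component takes a vector $s\in\bigwedge^g\mathbb F^{[K]\setminus\{u\}}$. Its coordinates $s_{\mathcal E}$ are indexed by the $g$-subsets $\mathcal E$ of $[K]\setminus\{u\}$. It outputs masks $n_i\in\bigwedge^{g-1}\mathbb F^{M-1}\cong\mathbb F^\ell$ and a correction $y\in\bigwedge^g\mathbb F^{M-1}\cong\mathbb F^h$. For $s=x_1\wedge\dots\wedge x_g$, these are

$$\begin{aligned}
n_i&=\sum_{j=1}^g(-1)^{j-1}x_j(i)\ \psi x_1\wedge\dots\wedge\widehat{\psi x_j}\wedge\dots\wedge\psi x_g\qquad(i\ne u),\\
n_u&=-\sum_{i\ne u}\lambda(f_i)\,n_i,\qquad\qquad y=\psi x_1\wedge\dots\wedge\psi x_g,
\end{aligned}\tag{4}$$

where a hat marks an omitted factor. The expressions are multilinear and alternating, so they define linear maps of $s$. For $i\ne u$, the mask $n_i$ involves only the coordinates $s_{\mathcal E}$ with $i\in\mathcal E$.

**Lemma 2.** *There is a linear map $D_u$ such that $\sum_if_i\otimes n_i=D_uy$ for every $s$. Moreover, let $u\in\mathcal B\subseteq\mathcal H$, where $|\mathcal H|=N$ and $(f_i)_{i\in\mathcal B}$ is a basis of $\mathbb F^M$. The space*

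$$V_{u,\mathcal H}=\Big\{\big((n_i)_{i\in\mathcal H},y\big):\ \sum_{i\in\mathcal H}f_i\otimes n_i=D_uy\Big\}$$

*has dimension $\nu$. Exactly $\nu$ coordinates $s_{\mathcal E}$ satisfy $\mathcal E\subseteq\mathcal H\setminus\{u\}$ and $|\mathcal E\setminus\mathcal B|\le1$. With the other coordinates set to zero, (4) maps these onto $V_{u,\mathcal H}$.*

*Proof.* Let $\partial$ be the linear map with

$$\partial(z_1\wedge\dots\wedge z_g)=\sum_j(-1)^{j-1}z_j\otimes(z_1\wedge\dots\wedge\widehat{z_j}\wedge\dots\wedge z_g).$$

Apply $\Pi$ to the first factor of $\sum_if_i\otimes n_i$. By (4), the result is $\sum_{i\ne u}p_i\otimes n_i=\partial y$. Applying $\lambda$ instead gives $0$. Since $(\Pi,\lambda)$ is an isomorphism, the first claim follows.

The columns indexed by $\mathcal H$ have rank $M$, so $\dim V_{u,\mathcal H}=N\ell+h-M\ell=\nu$. The number of listed coordinates is $\binom{M-1}g+(N-M)\binom{M-1}{g-1}=\nu$. They produce $n_i=0$ for $i\notin\mathcal H$, so their image lies in $V_{u,\mathcal H}$.

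The vectors $p_i$ with $i\in\mathcal B\setminus\{u\}$ form a basis of $\mathbb F^{M-1}$. Hence the coordinates with $\mathcal E\subseteq\mathcal B\setminus\{u\}$ already produce every value of $y$. It remains to produce the elements with $y=0$, which form $C_{\mathcal H}\otimes\mathbb F^\ell$.

Take $c\in C_{\mathcal H}$ and distinct $j_2,\dots,j_g\in\mathcal B\setminus\{u\}$. Let $c'$ be $c$ with its $u$th entry deleted, and put

$$s=c'\wedge e_{j_2}\wedge\dots\wedge e_{j_g},\qquad p=p_{j_2}\wedge\dots\wedge p_{j_g}.$$

This $s$ uses only listed coordinates. We have $\psi c'=-c_u\Pi f_u=0$, so (4) gives $y=0$ and $n_i=c_ip$ for $i\ne u$. Also $n_u=-\sum_{i\ne u}\lambda(f_i)c_i\,p=c_up$. The vectors $c\otimes p$ span $C_{\mathcal H}\otimes\mathbb F^\ell$. ∎

*2) The messages.* Each hub $u$ runs $b$ copies of its component. In each copy, we set

$$s_{\mathcal E}=\sum_{\mathcal G\supseteq\mathcal E\cup\{u\}}P_{\mathcal E,\mathcal G}\,S_{\mathcal G},\tag{5}$$

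where the public row vectors $P_{\mathcal E,\mathcal G}$ may depend on the hub and on the copy. All users in $\mathcal E\cup\{u\}$ can compute $s_{\mathcal E}$. Stack the outputs of the copies into $n_{u,i}\in\mathbb F^{b\ell}$ and $y_u\in\mathbb F^{bh}$.

Choose $v_1,\dots,v_K\in\mathbb F^N$ so that any $N$ are independent. Regard $W_i$ as an element of $\mathbb F^N\otimes\mathbb F^{b\ell}$. User $i$ broadcasts

$$X_i=\Big(W_i+\sum_{u\in[K]}v_u\otimes n_{u,i},\ \ y_i\Big).\tag{6}$$

Thus $L=Nb\ell$ and $L_X=L+bh$, so $R_X=1+\overline\delta/N$. By Lemma 2, the corrections determine the contribution of all masks to the $M$ sums. Hence (1) holds.

*3) Security.* Fix $\mathcal H\in\binom{[K]}N$, and set to zero all keys of groups not contained in $\mathcal H$. All hubs and users outside $\mathcal H$ then produce zero. The remaining keys determine a linear map

$$\Theta_{\mathcal H}:\ (S_{\mathcal G})_{\mathcal G\subseteq\mathcal H}\ \longmapsto\ \big((n_{u,i})_{i\in\mathcal H},\,y_u\big)_{u\in\mathcal H}\ \in\ \bigoplus_{u\in\mathcal H}V_{u,\mathcal H}^{\,b}.$$

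We claim that the scheme is secure if every $\Theta_{\mathcal H}$ is onto. Let $d\in C_{\mathcal H}\otimes\mathbb F^L$. The vectors $(v_u)_{u\in\mathcal H}$ form a basis, so we can write $d_i=\sum_{u\in\mathcal H}v_u\otimes d_{u,i}$. Each $(d_{u,i})_{i\in\mathcal H}$ lies in $C_{\mathcal H}\otimes\mathbb F^{b\ell}$. By surjectivity, some $\sigma$ produces $n_{u,i}=d_{u,i}$ and $y_u=0$ for all $u,i\in\mathcal H$. Then $X(0,\sigma)=X(d,0)$, and Lemma 1 applies.

*4) Keys for spanning weights.* Take $b=1$. Give each $S_{\mathcal G}$ a separate symbol for each pair $(u,\mathcal E)$ with $\mathcal E\cup\{u\}\subseteq\mathcal G$, and let (5) add these symbols. The keys inside $\mathcal H$ then control, independently, all coordinates with $\mathcal E\cup\{u\}\subseteq\mathcal H$.

Every $u\in\mathcal H$ lies in some basis $\mathcal B\subseteq\mathcal H$, because $f_u\ne0$ and $\mathbf F$ is spanning. By Lemma 2, $\Theta_{\mathcal H}$ is onto. This proves the achievability in Theorem 2(b).

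*5) Keys for MDS weights.* Take

$$b=(N-1)!,\qquad L_S=\frac{N!\,\nu}{\binom NG},\qquad\text{so that}\qquad R_S=\frac{\nu}{\ell\binom NG}=\frac{N-M+\overline\delta}{\binom NG}.$$

The domain and codomain of $\Theta_{\mathcal H}$ now both have dimension $N!\,\nu$. Its determinant is a polynomial in the coefficients of (5). We show that this polynomial is nonzero for each fixed $\mathcal H$.

Fix $u_0\in\mathcal B_0\subseteq\mathcal H$ with $|\mathcal B_0|=M$. For each of the $\nu$ sets $\mathcal E$ listed in Lemma 2 for $(u_0,\mathcal B_0)$, fix a group $\mathcal G_{\mathcal E}$ with $\mathcal E\cup\{u_0\}\subseteq\mathcal G_{\mathcal E}\subseteq\mathcal H$.

Assign to each permutation $\pi$ of $\mathcal H$ its own copy at the hub $\pi(u_0)$. This uses all $(N-1)!$ copies at every hub in $\mathcal H$. In the copy assigned to $\pi$, let $s_{\pi(\mathcal E)}$ be an unused symbol of $S_{\pi(\mathcal G_{\mathcal E})}$ for each listed $\mathcal E$. Set the other coordinates to zero.

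By symmetry, each group inside $\mathcal H$ supplies exactly $N!\,\nu/\binom NG=L_S$ symbols. Since $\mathbf F$ is MDS, every $\pi(\mathcal B_0)$ indexes a basis. Lemma 2 shows that $\Theta_{\mathcal H}$ is onto for this choice, so its determinant is a nonzero polynomial.

By Remark 1, a single choice of coefficients makes all these determinants nonzero. Therefore $\mathcal R(\overline\delta)\subseteq\mathcal R^*_{\rm lin}$, as claimed in Theorems 1 and 2(a).

### C. Achievability of Theorem 3

It suffices to treat a rational $R_S=L_S/L$ satisfying (3). For each group $\mathcal G$, choose $L_S$ vectors in $C_{\mathcal G}\otimes\mathbb F^L$. The group adds to the inputs the combination of these vectors whose coefficients are its key symbols. Each user broadcasts its masked input, so $R_X=1$ and (1) holds. By Lemma 1, the scheme is secure if the vectors of the groups inside each $\mathcal H$ span $C_{\mathcal H}\otimes\mathbb F^L$.

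We use Rado's theorem [20, Sec. 11.2]. It states that the largest rank obtained by choosing one vector from each of the subspaces $A_j$, $j\in J$, is

$$\min_{J'\subseteq J}\Big(\dim\sum_{j\in J'}A_j+|J\setminus J'|\Big).$$

Apply it to $L_S$ copies of each $C_{\mathcal G}\otimes\mathbb F^L$ with $\mathcal G\subseteq\mathcal H$. The minimum is attained by taking all or none of the copies of each group, so (3) makes it at least $L\dim C_{\mathcal H}$. Thus, for each $\mathcal H$, some minor of that order is a nonzero polynomial in the chosen vectors. Remark 1 gives one choice that works for all $\mathcal H$. ∎

### D. A Subfield Scheme for Proposition 1

Here $\underline\delta=1/3$ and $\overline\delta=1/2$. In view of Theorems 1 and 2(a), it suffices to achieve $\mathcal R(1/3)$.

Let $f_i=(1,a_i,a_i^2)^{\mathsf T}$, $L=6$, and $L_S=1$. Split each key $S_{\mathcal G}\in\mathbb F_q$ into three symbols $s_{u,\mathcal G}\in\mathbb F_Q$, one for each $u\in\mathcal G$. Use the messages (6), with $v_u\in\mathbb F_q^6$ and

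$$n_{u,i}=\sum_{\mathcal G\ni u,i}\frac{s_{u,\mathcal G}}{\prod_{j\in\mathcal G\setminus\{i\}}(a_i-a_j)},\qquad y_u=\sum_{\mathcal G\ni u}s_{u,\mathcal G}\in\mathbb F_Q.$$

The second divided differences of $1,x,x^2$ are $0,0,1$. Hence $\sum_if_in_{u,i}=(0,0,y_u)^{\mathsf T}$, and (1) holds. The correction is one third of an $\mathbb F_q$-symbol. Three independent runs therefore give the rates $(19/18,1/6)$, which is the corner of $\mathcal R(1/3)$.

For security, fix $u\in\mathcal H$. The ten symbols $s_{u,\mathcal G}$ with $u\in\mathcal G\subseteq\mathcal H$ map $\mathbb F_Q$-linearly into

$$\Big\{n\in\mathbb F_q^{\mathcal H}:\ \sum_if_in_i\in\{0\}\times\{0\}\times\mathbb F_Q\Big\}.$$

This space has dimension $3\cdot3+1=10$ over $\mathbb F_Q$. If the map is injective, it is onto, and Step 3 of Section IV-B gives security. We now choose the $a_i$ so that all these maps are injective.

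Label $\mathcal H\setminus\{u\}$ as $\{1,\dots,5\}$ and write $s_{ij}=s_{ji}=s_{u,\{u,i,j\}}$. A vector in the kernel satisfies $\sum_{j\ne i}s_{ij}/(a_i-a_j)=0$ for each $i$. Applying the Frobenius map of $\mathbb F_q/\mathbb F_Q$ gives

$$\sum_{j\ne i}\frac{s_{ij}}{x_{\tau i}-x_{\tau j}}=0,\qquad x_{\tau i}=a_i^{Q^\tau},\quad \tau=0,1,2,\quad i\in[5].\tag{7}$$

First regard the $x_{\tau i}$ as indeterminates. We claim that (7) then has rank ten. Let $\pi_\tau(i)$ be the position of $i$ in the orders $(1,2,3,4,5)$, $(3,4,5,2,1)$, and $(1,5,4,2,3)$, for $\tau=0,1,2$ respectively. Substitute $x_{\tau i}=\epsilon^{-\pi_\tau(i)}$, multiply equation $(\tau,i)$ by $x_{\tau i}$, and set $\epsilon=0$. The equation becomes $\sum_{j:\pi_\tau(j)<\pi_\tau(i)}s_{ij}=0$. In particular, the following ten expressions vanish:

$$\begin{gathered}
s_{12},\quad s_{34},\quad s_{15},\quad s_{35}+s_{45},\quad s_{15}+s_{25}+s_{35}+s_{45},\quad s_{12}+s_{24}+s_{25},\\
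s_{14}+s_{24}+s_{34},\quad s_{14}+s_{45},\quad s_{23}+s_{24}+s_{25},\quad s_{13}+s_{23}.
\end{gathered}$$

They force $s_{12},s_{34},s_{15},s_{25},s_{24},s_{14},s_{45},s_{35},s_{23},s_{13}$ to be zero, in that order. So a minor of order ten of (7) is a nonzero rational function.

Multiply the numerators of these minors over all five-element sets of users, and multiply by all differences $x_{\tau i}-x_{\tau j}$. The result is a nonzero polynomial whose degree is bounded in terms of $K$.

Write $a_i=\sum_{t=1}^3z_{it}\omega_t$, where $\omega_1,\omega_2,\omega_3$ is a basis of $\mathbb F_q$ over $\mathbb F_Q$ and $z_{it}\in\mathbb F_Q$. Then $x_{\tau i}=\sum_tz_{it}\omega_t^{Q^\tau}$. This linear substitution is invertible, because the Moore matrix $(\omega_t^{Q^\tau})$ of a basis is nonsingular. The polynomial is therefore nonzero in the variables $z_{it}$. Once $Q$ exceeds its degree, it is nonzero at some point of $\mathbb F_Q^{3K}$, and that point gives the required $a_i$. ∎

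## V. Converse

Fix any scheme and any $\mathcal H\in\binom{[K]}N$. Condition on the event that all inputs and keys held by users outside $\mathcal H$ are zero. In this section, $W$ and $X$ denote the inputs and messages of $\mathcal H$, and $S$ denotes the keys of the groups inside $\mathcal H$. The inputs and these keys remain independent and uniform. Let $U=\sum_{i\in\mathcal H}f_i\otimes W_i$.

Applying (1) to a user outside $\mathcal H$, and (2) to the coalition $[K]\setminus\mathcal H$, gives

$$H(U\mid X)=0,\qquad I(X;W\mid U)=0.\tag{8}$$

For fixed keys, the map $W_i\mapsto X_i$ is injective. Otherwise two inputs differing only at user $i$ would give the same $X$ but different $U$, since $f_i\ne0$. Thus $W_i$ is a function of $X_i$ and the keys of user $i$. Given $S$, the messages are independent, and each has entropy $L$. Define

$$\Delta=I(X;S)=H(X)-NL\ \ge0.$$

For any function $Y$ of $W$, we have $H(Y\mid X,S)=0$, and (8) gives $H(Y\mid X)=H(Y\mid U)$. Therefore

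$$I(X,Y;S)=\Delta+H(Y\mid U).\tag{9}$$

Take $Y=W$, and use $H(W\mid U)\ge(N-M)L$, $H(X)\le NL_X$, and $H(S)=\binom NGL_S$. We obtain

$$NL_X\ge NL+\Delta,\qquad \binom NGL_S\ge(N-M)L+\Delta.\tag{10}$$

Consequently, a bound $\Delta\ge\delta L$ places the rates in $\mathcal R(\delta)$.

### A. Converse Proof of Example 1

Let $\mathcal H=\{1,2,3\}$. Given $S_{\{1,3\}}$ and $S_{\{2,3\}}$, the messages determine $W_3$ and $U$, and hence all of $W$. So

$$I(X,W;S_{\{1,2\}}\mid S_{\{1,3\}},S_{\{2,3\}})=I(X;S_{\{1,2\}}\mid S_{\{1,3\}},S_{\{2,3\}})\le H(X_1,X_2\mid X_3)-2L.$$

Add the three symmetric inequalities. Since the keys are independent, the left sides total at least $I(X,W;S)=\Delta+L$. The right sides total at most $2H(X)-6L=2\Delta$. Thus $\Delta\ge L$, and (10) gives $R_X\ge4/3$ and $R_S\ge2/3$.

### B. General Converse Proof

*1) Infeasibility at $G=1$ or $G>N$.* If $G>N$, the second inequality in (10) is impossible. If $G=1$, the keys are private. Fixing the inputs and keys of all users except $i$ in (8) then shows that $X_i$ alone determines $W_i$. Hence $H(W\mid X)=0$, which contradicts $H(W\mid X)=H(W\mid U)>0$.

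*2) The main inequality.* Assume $2\le G\le N$. The next lemma extends the calculation for Example 1.

**Lemma 3.** *Let $Y$ be a function of $W$. There are numbers $d_i\ge0$ for $i\in\mathcal H$, and $r_{\mathcal G}\in[0,L_S]$ for $\mathcal G\in\binom{\mathcal H}G$, such that*

$$\sum_id_i=\Delta,\qquad\sum_{\mathcal G}r_{\mathcal G}=\Delta+H(Y\mid U),$$

*and the following holds. For every $\mathcal B\subseteq\mathcal H$ such that $Y$ is a function of $(U,W_{\mathcal H\setminus\mathcal B})$,*

$$\sum_{\mathcal G\subseteq\mathcal B}r_{\mathcal G}\le\sum_{i\in\mathcal B}d_i.\tag{11}$$

*Proof.* Order the users and the groups, and define

$$d_i=I(X_i;S\mid X_{<i})=H(X_i\mid X_{<i})-L,\qquad r_{\mathcal G}=I(X,Y;S_{\mathcal G}\mid S_{<\mathcal G}).$$

The two totals follow from the chain rule and (9).

Let $S'$ be the keys of the groups inside $\mathcal B$, and let $S''$ be the rest of $S$. Users outside $\mathcal B$ hold no key in $S'$. Hence $(X,S'')$ determines $W_{\mathcal H\setminus\mathcal B}$ and $U$, and therefore $Y$. Also, $(X_{\mathcal H\setminus\mathcal B},S'')$ is independent of $S'$. It follows that

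$$\begin{aligned}
\sum_{\mathcal G\subseteq\mathcal B}r_{\mathcal G}&\le I(X,Y;S'\mid S'')\\
&=I(X;S'\mid S'')\\
&=I(X_{\mathcal B};S'\mid S'',X_{\mathcal H\setminus\mathcal B})\\
&\le H(X_{\mathcal B}\mid X_{\mathcal H\setminus\mathcal B})-|\mathcal B|L\ \le\ \sum_{i\in\mathcal B}d_i.
\end{aligned}$$

The first step uses the chain rule and the independence of the keys: conditioning on additional keys can only increase each term $r_{\mathcal G}$. The last step uses the chain rule and removes conditioning. ∎

*3) Proof of the outer bound in Theorem 1.* Take $Y=W$, so that $H(Y\mid U)=(N-M)L$. Since $\mathbf F$ is MDS, (11) applies to every $M$-subset $\mathcal B$ of $\mathcal H$. Summing over these subsets gives

$$\binom{N-G}{M-G}\big(\Delta+(N-M)L\big)\le\binom{N-1}{M-1}\Delta.$$

The ratio of the two binomial coefficients is $\rho=\binom{M-1}{G-1}\big/\binom{N-1}{G-1}<1$. Hence

$$\Delta\ge\frac{\rho}{1-\rho}(N-M)L=\underline\delta L.$$

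Direct substitution gives $\underline\delta=\overline\delta$ in the three stated cases. The common value is $M-1$ if $G=2$, it is $0$ if $G>M$, and it is $(N-G)/(G-1)$ if $M=N-1$.

*4) Proof of the factor $1.3$.* We may assume $G\le M$. Put $t=(N-M)/\overline\delta$. Then

$$\rho=\prod_{j=M}^{N-1}\frac{j-G+1}{j}\ge\left(\frac{\overline\delta}{1+\overline\delta}\right)^{N-M}\ge e^{-t}.$$

Since $N-M+\underline\delta=(N-M)/(1-\rho)$, the ratio of the two key rates is at most $(1+1/t)(1-e^{-t})$. This is at most $1.3$ exactly when

$$\phi(t)=(1+t)e^{-t}+0.3t-1\ge0.$$

We have $\phi(0)=0$ and $\phi'(t)=0.3-te^{-t}$. The only local minimum on $(0,\infty)$ is at the larger root $t_0$ of $te^{-t}=0.3$. Because $1.77e^{-1.77}>0.3$, we have $t_0>1.77$, and so

$$\phi(t_0)=0.3\,(1+t_0+1/t_0)-1>0.$$

This proves the bound for the key rate. The ratio of the communication rates is obtained from $(N-M+\overline\delta)/(N-M+\underline\delta)$ by adding $M$ to the numerator and the denominator. It is therefore also at most $1.3$. Theorem 1 is proved. ∎

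*5) Proof of the lower bound in Theorem 2(b).* If $G>M$, the bound is $R_X\ge1$, which follows from (10). Let $G\le M$.

Take Vandermonde columns at $M+T+2\le K$ distinct points, and repeat the first so that it appears $N-M$ times. This gives $K$ columns. Deleting any $T+1$ of them leaves at least $M+1$ distinct columns, so the matrix is spanning.

Let $\mathcal H=\mathcal J_0\cup\dots\cup\mathcal J_M$, where $\mathcal J_0$ contains the users with the repeated column and $\mathcal J_1,\dots,\mathcal J_M$ are other single users. Let $Y=\sum_{i\in\mathcal J_0}W_i$. Any $M$ of the $M+1$ distinct columns in $\mathcal H$ are independent. Hence $U$ and the input sum of any one class determine the input sums of all classes.

It follows that $H(Y\mid U)=L$, and that (11) applies to each $\mathcal B=\mathcal H\setminus\mathcal J_j$. Every user lies in $M$ of these $M+1$ sets, and every group lies in at least $M+1-G$ of them. Summing (11) gives

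$$(M+1-G)(\Delta+L)\le M\Delta,$$

that is, $\Delta\ge\overline\delta L$. The claim follows from (10). ∎

*6) Proof of necessity in Theorem 3.* Fix $\mathfrak E$ and let $C'=\sum_{\mathcal G\in\mathfrak E}C_{\mathcal G}$. Let $Y$ be the class of $W$ modulo $C'\otimes\mathbb F_q^L$. Then $H(Y\mid U)=(\dim C_{\mathcal H}-\dim C')L$.

For $\mathcal G\in\mathfrak E$, the pair $(U,W_{\mathcal H\setminus\mathcal G})$ determines $W$ modulo $C_{\mathcal G}\otimes\mathbb F_q^L$, and hence determines $Y$. So (11) gives $r_{\mathcal G}\le\Delta$. Bounding the other $r_{\mathcal G}$ by $L_S$, we obtain

$$(\dim C_{\mathcal H}-\dim C')L\le|\mathfrak E|\,\Delta+\left(\binom NG-|\mathfrak E|\right)L_S.$$

Along schemes whose communication rates tend to one, (10) gives $\Delta/L\to0$. Dividing by $L$ and taking the limit proves (3). ∎

### C. Converse for Linear Schemes

We finish with Theorem 2(a). Let $\mathbf F$ be Vandermonde, label $\mathcal H$ as $[N]$, and put $\kappa=N-M$ and $C=C_{\mathcal H}\otimes\mathbb F_q^L$.

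A linear scheme has $X=\mathbf AW+\mathbf BS$, where $\mathbf A=\operatorname{diag}(A_1,\dots,A_N)$ is injective. Each column of $\mathbf B$ is nonzero in the blocks of at most $G$ users. Choose columns $b_1,\dots,b_r$ that form a basis of $\operatorname{im}\mathbf B$. Then

$$\mathbf Aw\in\operatorname{im}\mathbf B\iff w\in C.\tag{12}$$

The forward implication is recovery. The reverse implication is security, because the inputs $w\in C$ and $0$ must give the same distribution of messages. Therefore $H(X)=NL+r-\kappa L$, and

$$\Delta=r-\kappa L.\tag{13}$$

The kernel of a Vandermonde matrix is a generalized Reed–Solomon code. Thus the elements of $C$ are the vectors with $w_i=\mu_iP_w(a_i)$, where $P_w\in\mathbb F_q[x]^L$ has degree less than $\kappa$ and

$$\mu_i^{-1}=\beta_i\prod_{j\in\mathcal H\setminus\{i\}}(a_i-a_j).$$

*1) Eliminating key symbols.* By (12), there are linear functionals $\alpha_j$ on $C$ with $\mathbf Aw=\sum_j\alpha_j(w)b_j$. They vanish simultaneously only at $w=0$.

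The subspace $C_0=\{w\in C:w_1=0\}$ has dimension $(\kappa-1)L$. Choose $(\kappa-1)L$ of the functionals whose restrictions form a basis of the dual of $C_0$. Let $\Lambda\subseteq C$ be their common kernel, and let $\mathcal J$ be the set of the other indices. Then $C=C_0\oplus\Lambda$. So $\dim\Lambda=L$, and $w\mapsto w_1$ is a bijection on $\Lambda$. By (13),

$$|\mathcal J|=r-(\kappa-1)L=\Delta+L.$$

Let $m_i=\dim\{w_i:w\in\Lambda\}$. We bound $\sum_im_i$ from both sides.

*2) Lower bound on $\sum_im_i$.* Let $P(x)$ be the $L\times L$ matrix whose columns are the polynomials $P_w$ for a basis of $\Lambda$. Its determinant has degree at most $(\kappa-1)L$, and it is nonzero at $a_1$. The matrix $P(a_i)$ has rank $m_i$, so $\det P$ vanishes at $a_i$ to order at least $L-m_i$. Hence

$$\sum_im_i\ge NL-(\kappa-1)L=(M+1)L.\tag{14}$$

*3) Upper bound on $\sum_im_i$.* Write $b_{j,i}$ for the block of $b_j$ at user $i$, and let $\mathcal J_i=\{j\in\mathcal J:b_{j,i}\ne0\}$. Then $\sum_i|\mathcal J_i|\le G|\mathcal J|$. Let $c_i$ be the codimension in $\mathbb F_q^{\mathcal J_i}$ of

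$$\Omega_i=\Big\{\sigma\in\mathbb F_q^{\mathcal J_i}:\ \sum_{j\in\mathcal J_i}\sigma_jb_{j,i}\in\operatorname{im}A_i\Big\}.$$

For $w\in\Lambda$, we have $A_iw_i=\sum_{j\in\mathcal J_i}\alpha_j(w)b_{j,i}$. Since $A_i$ is injective, $m_i\le\dim\Omega_i=|\mathcal J_i|-c_i$.

Now consider the vectors $\sigma\in\mathbb F_q^{\mathcal J}$ whose restriction to each $\mathcal J_i$ lies in $\Omega_i$. They form a space of dimension at least $|\mathcal J|-\sum_ic_i$. For such a $\sigma$, we have $\sum_{j\in\mathcal J}\sigma_jb_j=\mathbf Aw$ for a unique $w$, and $w\in C$ by (12). The independence of the $b_j$ shows that $w\in\Lambda$ and that $\sigma\mapsto w$ is injective. Thus $|\mathcal J|-\sum_ic_i\le L$, and

$$\sum_im_i\le G|\mathcal J|-\sum_ic_i\le(G-1)|\mathcal J|+L.\tag{15}$$

Together, (14) and (15) give $(G-1)(\Delta+L)\ge ML$. Since also $\Delta\ge0$, we conclude that $\Delta\ge\overline\delta L$. By (10), $\mathcal R^*_{\rm lin}\subseteq\mathcal R(\overline\delta)$. ∎

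## VI. Conclusion

We extended the rate region of DSA with groupwise keys from one sum to $M$ weighted sums. For MDS weights, a single scheme is optimal with pairwise keys, with groups larger than $M$, and when $M=K-T-2$. It is within a factor of $1.3$ of optimal in all other feasible cases, and for Vandermonde weights it is always optimal among linear schemes. The exact region for unrestricted schemes remains open when $3\le G\le M\le K-T-3$. Proposition 1 shows that a solution in this range will have to go beyond $\mathbb F_q$-linear coding.
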